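\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Synchronization and Staffing in Queues Whose Servers Recharge Only When Empty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Staffing rules for rechargeable servers add a square-root margin to the load $c^*$ generated by serving and charging. We show that the picture can change at first order once battery levels are modeled. Arrivals are Poisson with rate $\lambda$, service and patience times are exponential, and a server recharges after exactly $K$ services and at no other time. Charging times have mean proportional to $K$ and are Erlang of order $k$ or constant ($k=\infty$). Suppose the fullest battery is dispatched first. As $\lambda\to\infty$, the fleet size beyond which the long-run abandonment fraction stays at most $\varepsilon\in[0,1/2]$ is then of order
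$c^*\min\{K,1/\varepsilon\}^{k/(k+1)}$.
The cause is that the batteries synchronize. No non-idling rule needs a fleet of larger order, while emptiest-first dispatch needs only a bounded multiple of $c^*$. For constant charging times, $\varepsilon=0$ and $K\to\infty$, this fleet size is asymptotically the same as if every service were followed by a full charge. We also treat $c^*+\beta\sqrt\lambda$ servers, for finite $k$ and a finite abandonment rate. Under an explicit spectral condition and for large $\beta$, fullest-first loses a fraction of customers at least of order $\beta/(\sqrt\lambda\log\beta)$, a bound that grows with the safety margin.
\end{abstract}

\section{Introduction}

A delivery drone makes several flights on one battery and then spends a long time on a charger. An operator must decide how many drones to own and which one to send when an order arrives. The usual answer to the first question is the offered load plus a square-root safety margin \cite{hw,gmr}. A natural answer to the second is the drone with the most charge left. This paper shows that the two answers can be incompatible when drones recharge only after their batteries are used up.

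Our starting point is the Erlang--S$^*$ queue of Fuentes-Quezada and Pender \cite{fp}, a relative of the Erlang--S queue of \cite{afm}. After each service a coin is tossed, and with probability $p$ the server charges for an exponential time of rate $\gamma$. That paper identifies the critical capacity $c^*=\lambda/\mu+\lambda p/\gamma$ and proposes staffing levels of the form $c^*+z\sqrt{c^*}$. Kulikov, Fuentes-Quezada and Pender \cite{kfp} show that the loss version obeys the Erlang B formula with load $c^*$. In these models a service and the charge that may follow it form one independent holding time. The Erlang--S$^*$ queue is therefore an $M/Ph/c+M$ queue, and the square-root scale is justified by the limit theorems of \cite{dht,ddg}. Available servers are interchangeable, so the dispatch rule plays no role.

State-dependent charging is listed as an open direction in \cite{fp}. We make the simplest change of this kind and replace the coin by a counter: a server charges after exactly $K=1/p$ services. The load $c^*$ is unchanged, but the dispatcher now couples the servers. Sending the fullest battery first equalizes the levels. The batteries then run out together, and for a while no server is available. They are refilled together, and the pattern repeats. We prove that in large fleets these blackouts determine the long-run performance, and we find their cost up to constant factors. Table~\ref{tab} gives the resulting fleet sizes.

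\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Dispatch rule & Charging time & Fleet size divided by $c^*$\\
\midrule
Random, no waiting room (classical) & Erlang or constant & $1$\\
Emptiest-first & Erlang or constant & $O(1)$\\
Fullest-first & exponential & $\Theta(\sqrt K)$\\
Fullest-first & Erlang of order $k$ & $\Theta(K^{k/(k+1)})$\\
Fullest-first & constant & $\Theta(K)$\\
\bottomrule
\end{tabular}
\caption{Fleet size beyond which the abandonment fraction vanishes as $\lambda\to\infty$. The mean charging time is proportional to $K$, so $c^*$ does not depend on $K$.}
\label{tab}
\end{table}

Simultaneous charging is a recognized hazard in practice. Colling, Oehler and Furmans \cite{cof} design strategies to prevent it in fleets of guided vehicles and test them by simulation. On the theoretical side, Varma, Castro and Maguluri \cite{vcm} size an electric fleet under a rule that sends the fullest of the $d$ nearest vehicles. Assuming global stability of an associated dynamical system, they show that it needs only a lower-order safety margin. Their vehicles go to a charger after every trip and can be dispatched while charging, so our results do not apply to their model. They show how differently the same preference behaves without that option.

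It is classical that priority rules can destabilize underloaded queueing networks \cite{lk,rs}. The closest many-server result is due to Stolyar and Yudovina \cite{sy}. In systems with several customer classes and server pools, they show that a natural load-balancing rule can be locally unstable, so that the diffusion-scaled stationary distributions are not tight. Our result near $c^*$ also starts from a local instability, here with one class and identical servers, and turns it into a bound on abandonment. Our main result is global and gives the size of the first-order loss. Its proof compares the exponential costs of entering and leaving the synchronized regime, an idea taken from Freidlin--Wentzell theory \cite{fw}. We know of no earlier theorem that quantifies this effect for rechargeable servers.

\subsection{Contributions of the Paper}
For the model of Section~\ref{sec:model}, in the limit $\lambda\to\infty$, we obtain the following.
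\begin{enumerate}
\item Upper bounds on abandonment that hold for every non-idling rule (Theorem~\ref{thm:upper}).
\item Matching lower bounds for fullest-first, when $c/c^*$ lies between a large constant and a constant multiple of $K^{k/(k+1)}$ (Theorem~\ref{thm:lower}).
\item The order of the fleet size beyond which fullest-first meets an abandonment target, with the exact asymptotic constant for a zero target and constant charging times (Theorem~\ref{thm:staff}).
\item For Erlang charging times, a finite abandonment rate and an explicit spectral condition, a lower bound on abandonment that grows with the square-root safety margin (Theorem~\ref{thm:qed}).
\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:model} defines the model and gives two benchmarks. Section~\ref{sec:fluid} bounds abandonment at the fluid scale, and Section~\ref{sec:staff} derives the staffing law. Section~\ref{sec:qed} treats staffing near $c^*$, and Section~\ref{sec:concl} describes what remains open. The longer proofs are in Appendix~\ref{app}.

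\section{The battery model}\label{sec:model}

\subsection{Model construction}

Customers arrive to $c$ servers as a Poisson process $A$ of rate $\lambda$. Service times, which we call \emph{flights}, are exponential with mean $1$. A waiting customer abandons at rate $\theta\in(0,\infty]$, where $\theta=\infty$ means that blocked customers are lost. We write
\[
a:=\max\{1,1/\theta\}.
\]

The \emph{level} of a server is the number of flights it can still start, between $0$ and $K$. A \emph{dispatch at level $j$} starts a flight and lowers the level from $j$ to $j-1$. A server that lands with a positive level becomes \emph{available}. A server that lands at level $0$ charges for a time $KY$ and then becomes available at level $K$. Available servers do not charge.

The variable $Y$ has mean $y>0$ and distribution function $G$. It is Erlang of order $k\in\{1,2,\dots\}$, or constant, in which case we write $k=\infty$ and $k/(k+1)=1$. All primitives are independent. The parameter $y$ is the ratio of charging time to flying time per battery. With $\mu=1$, $p=1/K$ and $\gamma=1/(Ky)$, the critical capacity of \cite{fp} is
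\[
c^*=\lambda(1+y).
\]

A \emph{rule} chooses an available server using only the past. Rules are non-idling: no customer waits while a server is available. \emph{Fullest-first} chooses a server of highest level and \emph{emptiest-first} one of lowest level.

\subsection{Stochastic dynamics}

Let $Q(t)$ be the number of customers waiting or in service, $N(t)$ the number of charging servers, and $R(t)$ the number of abandonments by time $t$. A \emph{blackout} is a time at which no server is available, that is, $Q+N\ge c$. This is the delay event $Q\ge S$ of \cite{fp}. Only customers who arrive in a blackout can abandon, and $Q+N$ increases only at arrivals. Hence, for $s\le t$,
\begin{align}
\E R(t)&\le Q(0)+\lambda\int_0^t\Prob(\text{blackout at }u)\,du,\label{eq:pasta}\\
Q(t)+N(t)&\le Q(s)+N(s)+A(t)-A(s).\label{eq:flow}
\end{align}
For a fleet of $c=\lfloor x\lambda\rfloor$ servers, the limiting abandonment fractions are
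\[
\alpha_-(x):=\liminf_{\lambda\to\infty}\liminf_{t\to\infty}\frac{\E R(t)}{\lambda t},
\qquad
\alpha_+(x):=\limsup_{\lambda\to\infty}\limsup_{t\to\infty}\frac{\E R(t)}{\lambda t}.
\]
All our results hold for arbitrary initial states. Unless stated otherwise, $\kappa$, $C$ and $\bar x$ are positive constants that depend only on $(k,y,\theta)$. In particular they do not depend on $K$ or $x$.

\subsection{Two benchmarks}

The first benchmark is classical. Choose an available server uniformly at random, and never serve customers who arrive in a blackout. The fleet is then a closed network in which the available servers form a processor-sharing station, and flights and charges are infinite-server stations. The stationary populations of such a network have a product form that depends only on the mean service demands \cite{bcmp,barbour}. Per battery, these demands are $K/\lambda$ at the first station and $K(1+y)$ in total at the others. So $n$ servers are unavailable with probability proportional to $(c^*)^n/n!$, and the lost fraction is the Erlang B probability with load $c^*$. It is $O(\lambda^{-1/2})$ whenever $c\ge c^*$, for every $K$.

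For finite $\theta$ that policy idles. The second benchmark is non-idling.

\begin{proposition}\label{prop:ef}
Under emptiest-first, $\alpha_+(x)=0$ for every $K$ and every $x\ge 9a(1+y)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ef}.
\end{proof}

\section{Abandonment at the fluid scale}\label{sec:fluid}

A short calculation explains the exponents below. Suppose all $x\lambda$ servers reach level $1$ together. Arrivals use them up in a time of about $x$. Full service resumes when about $\lambda$ of them have recharged, which takes a time $\tau$ with $xG(\tau/K)\approx1$. Thus $\tau$ is of order $Kx^{-1/k}$. There is a blackout if $x$ is small compared with $\tau$, that is, compared with $K^{k/(k+1)}$. The recharged fleet lasts for a time of about $Kx$, so the lost fraction is of order $\tau/(Kx)$, which is $x^{-1-1/k}$.

\subsection{Bounds for every rule}

No rule does substantially worse than this synchronized fleet.

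\begin{theorem}[Upper bounds]\label{thm:upper}
The following hold for every $K$ and every non-idling rule.
\begin{enumerate}
\item[(a)] Let $k=\infty$. Then $\alpha_+(x)\le y/(x+y-a)$ for $x>a$, and $\alpha_+(x)=0$ for $x>Ky+a$.
\item[(b)] Let $k<\infty$ and $x\ge\bar x$. Then $\alpha_+(x)\le Cx^{-1-1/k}$, and $\alpha_+(x)=0$ if $x\ge CK^{k/(k+1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Fullest-first dispatch}

Our main theorem says that fullest-first attains these bounds, whatever the initial levels are.

\begin{theorem}[Synchronization]\label{thm:lower}
The following hold under fullest-first.
\begin{enumerate}
\item[(a)] Let $k=\infty$ and $\delta\in(0,1)$. There is $\bar x=\bar x(\delta,y,\theta)$ such that
\[
\alpha_-(x)\ge(1-\delta)\,\frac{y-x/K}{x+y}
\qquad\text{whenever }\ \bar x\le x\le(1-\delta)Ky.
\]
\item[(b)] Let $k<\infty$. Then
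\[
\alpha_-(x)\ge\kappa\,x^{-1-1/k}
\qquad\text{whenever }\ \bar x\le x\le\kappa K^{k/(k+1)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:cycle}--\ref{app:lower}.
\end{proof}

The proof has two parts. A moderately large group of servers that charge together pulls almost the whole fleet to a common level, which produces a blackout and a new such group. This cycle fails only with exponentially small probability. Second, from essentially any state, a short surge of arrivals creates such a group. The surge is also exponentially unlikely, but it is exponentially more likely than a failure of the cycle.

\begin{remark}
The ranges in Theorem~\ref{thm:lower} are nonempty only for large $K$. For any fixed $x\ge\bar x$ and all large $K$, a positive fraction of customers is lost, however small the nominal utilization $c^*/c=(1+y)/x$ may be. For constant charging times and $1\ll x\ll K$, both bounds are asymptotic to $y/x$. In that regime fullest-first is asymptotically the worst non-idling rule.
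\end{remark}

\section{Staffing for abandonment targets}\label{sec:staff}

We do not assume that abandonment decreases with the fleet size. A fleet bought for a given demand should also meet its target when demand is lower, so we define
\[
x^*_\varepsilon(K):=\inf\{x>0:\ \alpha_+(x')\le\varepsilon\text{ for all }x'\ge x\}.
\]

\begin{theorem}[Staffing law]\label{thm:staff}
Under fullest-first, for all $K\ge1$ and $\varepsilon\in[0,1/2]$,
\[
\kappa\min\{K,1/\varepsilon\}^{k/(k+1)}\le x^*_\varepsilon(K)\le C\min\{K,1/\varepsilon\}^{k/(k+1)}.
\]
The upper bound holds for every non-idling rule. If $k=\infty$, then under fullest-first $x^*_0(K)/(Ky)\to1$ as $K\to\infty$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, let $m=\min\{K,1/\varepsilon\}^{k/(k+1)}$ and $x=\kappa' m$ for a small constant $\kappa'$. If $x\ge\max\{\bar x,y\}$, then Theorem~\ref{thm:lower}, with $\delta=1/2$ in part (a), gives $\alpha_-(x)>\varepsilon$. Hence $x^*_\varepsilon\ge\kappa'm$. Otherwise $m$ is bounded by a constant. Since $c$ servers complete flights at rate at most $c$, we have $\alpha_-(x')\ge1-x'$ for all $x'$, and so $x^*_\varepsilon\ge1/2$. Finally, for $k=\infty$, each $\delta$ and all large $K$, the two theorems give $(1-\delta)Ky\le x^*_0(K)\le Ky+a$.
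\end{proof}

\begin{remark}
A fleet that took the full charging time $Ky$ after every flight would have critical capacity $\lambda(1+Ky)$. With constant charging times and a zero target, fullest-first thus forfeits asymptotically all the benefit of making $K$ flights per charge.
\end{remark}

\section{Square-root staffing near the critical capacity}\label{sec:qed}

We now turn to the staffing levels proposed in \cite{fp}. Let $k<\infty$, $\theta<\infty$ and $K\ge2$. Under fullest-first the system is a Markov chain with a unique stationary distribution. Let $\alpha(\lambda,c)$ be its stationary abandonment fraction, and define
\[
\chi(z):=1+\Bigl(1+\frac{Kyz}{k}\Bigr)^{-k}\,\sum_{j=1}^{K-1}(1+z)^{-j}.
\]
We use the following condition.
\begin{quote}
\textbf{(U)} $\chi$ has a zero with positive real part and no zero on the imaginary axis.
\end{quote}

\begin{theorem}[Failure of the square-root margin]\label{thm:qed}
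Let $k<\infty$ and $\theta<\infty$, and assume \textup{(U)}. There are $\kappa>0$ and $\beta_0$, depending on $(K,k,y,\theta)$, such that under fullest-first, for every $\beta\ge\beta_0$,
\[
\liminf_{\lambda\to\infty}\sqrt\lambda\;\alpha\bigl(\lambda,\lceil c^*+\beta\sqrt\lambda\,\rceil\bigr)\ge\frac{\kappa\beta}{\log\beta}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:qed}.
\end{proof}

For the Erlang B benchmark, the corresponding limit tends to zero as $\beta\to\infty$. Here it tends to infinity. The next result shows when (U) holds.

\begin{proposition}\label{prop:U}
The function $\chi$ has a zero with positive real part in each of the following cases:
\begin{enumerate}
\item[(a)] $k=1$, $y>1/2$, and $K$ is large enough;
\item[(b)] $k\ge2$, $y>0$, and $K$ is large enough;
\item[(c)] $k\ge3$, $(K-1)\cos^k(\pi/k)>1$, and $y$ is large enough.
\end{enumerate}
For fixed $K$ and $k$, only finitely many $y$ give a zero on the imaginary axis.
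\end{proposition}
\begin{proof}
See Appendix~\ref{app:U}.
\end{proof}

Case (a) has the exponential primitives of \cite{fp}. Its condition says that charging takes more than half as long as the flying it supports. For the five drones tabulated in \cite{fp}, this ratio is between $1.6$ and $3.8$. Case (c) includes $K=3$ with $k=8$, so small batteries are not immune.

\section{Conclusion and extensions}\label{sec:concl}

When servers recharge only after their batteries are used up, the offered load does not determine the fleet size. Fullest-first dispatch can raise the requirement by a factor that grows with the battery capacity, and the factor grows faster when charging times are more regular. Both benchmarks of Section~\ref{sec:model} avoid this growth.

Several questions remain open. We have no lower bound for fullest-first when $c$ lies between $c^*+O(\sqrt\lambda)$ and $\bar x\lambda$, and we have not tried to make $\bar x$ small. In particular, Theorem~\ref{thm:staff} does not exclude that some smaller fleet meets the target at one particular demand level. Our results concern long-run averages. The proof of Theorem~\ref{thm:lower} enters the synchronized regime through a rare event, so it does not say how quickly a fleet typically synchronizes. It would also be useful to know how much charging of idle servers is needed to remove the effect.

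\appendix
\section{Proofs and Technical Details}\label{app}

\subsection{Preliminaries}

Constants may change from line to line. We use three standard facts.

\medskip\noindent\textbf{(P1)} Each customer present leaves at rate at least $1/a$. So, from any stopping time on, $Q$ is dominated by an $M/M/\infty$ queue with the same arrivals and mean service time $a$.

Call an interval \emph{$\epsilon$-regular} if $Q\le(a+\epsilon)\lambda$ on it and the number of arrivals in every subinterval is within $\epsilon\lambda$ of its mean. By the functional law of large numbers, for fixed $L$ and $\epsilon$,
\[
\lim_{\lambda\to\infty}\limsup_{t\to\infty}\Prob\bigl([t,t+L]\text{ is not $\epsilon$-regular}\bigr)=0.
\]
\emph{Regular} means $1$-regular. On a regular interval $Q\le2a\lambda$, and a subinterval of length $u$ contains at most $(2a+1+u)\lambda$ dispatches.

\medskip\noindent\textbf{(P2)} Given the past, the remaining times of the charges in progress are independent, and each is stochastically at most $KY$. Also $1-G(u)\le Ce^{-\kappa u}$. If $k<\infty$, a charge ends at rate at most $k/(Ky)$, and $\kappa\min\{u,1\}^k\le G(u)\le Cu^k$.

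\medskip\noindent\textbf{(P3)} If $Z$ is a sum of independent Bernoulli and Poisson variables, then $\Prob(Z\ge n)\le(e\,\E Z/n)^n$.

\subsection{Proof of Proposition~\ref{prop:ef}}\label{app:ef}

Choose an integer $m$ with $x\Prob(Y>m)\le1/2$, and suppose that $[t-2Kx-Km,\,t]$ is regular. Call a server \emph{open} if it has level below $K$ and is not charging.

A server is dispatched at level $K$ only when all open servers are in flight. Just after such a dispatch, at most $Q\le2a\lambda$ servers are open. While more than $2a\lambda$ are open, every arrival uses one of the fewer than $Kc$ flights left to the open servers. Hence at most $2a\lambda$ servers are open throughout $[t-Km,t]$.

In a subinterval of length $K$, the number of charges that begin is therefore at most $2a\lambda+(2a+1+K)\lambda/K\le6a\lambda$. By (P2) and the law of large numbers, with probability tending to one,
\[
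N(t)\le6a\lambda\sum_{i=0}^{m-1}\Prob(Y>i)+c\,\Prob(Y>m)+\frac\lambda2\le\bigl(6a(1+y)+1\bigr)\lambda.
\]
Then $Q(t)+N(t)<c$, and \eqref{eq:pasta} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\noindent\emph{(a)} At most $Q(0)+A(t)-R(t)$ dispatches occur by time $t$, and $K$ dispatches separate successive charges of a server. Hence
\[
\E\int_0^tN(u)\,du\le y\bigl(\lambda t-\E R(t)\bigr)+O(1)\qquad(t\to\infty).
\]
In a blackout $N\ge c-Q$. By (P1) and \eqref{eq:pasta}, it follows that $(x-a-\epsilon)\alpha_+\le y(1-\alpha_+)$ for every small $\epsilon>0$. This is the first bound.

Every server charging at time $t$ landed after $t-Ky$. So
\[
Q(t)+N(t)\le Q(t-Ky)+A(t)-A(t-Ky).
\]
On an $\epsilon$-regular interval the right side is at most $(a+Ky+2\epsilon)\lambda$. This is less than $c$ if $x>Ky+a$ and $\epsilon$ is small.

\medskip\noindent\emph{(b)} Let $u_0=C_0x^{-1/k}$ and $u_1=G(1)x/4$. By (P2), we can choose $C_0$ and then $\bar x$ so that $u_0\le1\le u_1$ and
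\begin{equation}\label{eq:G}
xG(u)/2>u+4a+2\qquad\text{for }u_0\le u\le u_1.
\end{equation}
Let $\sigma$ be a stopping time with $N(\sigma)\ge x\lambda/2$. By (P2) and the Glivenko--Cantelli theorem, with probability tending to one, at least $(xG(u)/2-1)\lambda$ of these servers have recharged by time $\sigma+Ku$, for all $u$. Suppose that $[\sigma,\sigma+Ku_1]$ is regular and $u\le u_1$. Then at most $(2a+1+u)\lambda$ of them have made $K$ further flights, and at most $2a\lambda$ are in flight. By \eqref{eq:G}, there is no blackout in $[\sigma+Ku_0,\sigma+Ku_1]$.

Apply this to the first blackout in an interval of length $Ku_1$, at which $N\ge c-2a\lambda\ge x\lambda/2$. With probability tending to one, blackouts occupy at most a time $Ku_0$ in that interval. Hence $\alpha_+\le u_0/u_1\le Cx^{-1-1/k}$.

If $x\ge CK^{k/(k+1)}$, then $Ku_0\le x/4$. On a regular interval, a blackout at time $t$ and \eqref{eq:flow} give
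\[
N(t-Ku_0)\ge c-(2a+1+x/4)\lambda\ge x\lambda/2.
\]
Taking $\sigma=t-Ku_0$ shows that a blackout at $t$ has vanishing probability. \qed

\subsection{The blackout cycle}\label{app:cycle}

In this and the next two subsections the rule is fullest-first. We fix $\eta\in(0,1/100]$ and allow constants to depend on $\eta$. We assume that $x\ge\bar x$, with $\bar x$ sufficiently large, and that $\tau$ satisfies
\begin{equation}\label{eq:tau}
x\le(1-8\eta)\tau,\qquad\tau\le Ky,\qquad x\,\Prob(KY<\tau)\le\eta e^{-2}.
\end{equation}
In particular $K\ge x/y$ is large. Put
\[
\ell:=(1-7\eta)\tau-x>0,\qquad H:=(1+3\eta)Kx+\tau.
\]
Let $\cS_M$ be the set of states in which $Q\le c$ and at least $M\lambda$ servers have level $0$. A state includes the ages of the charges in progress.

\begin{lemma}\label{lem:cycle}
Let $(\log x)^2\le M\le x/2$, and start from any state in $\cS_M$. There is a stopping time $T\in[\tau,H]$ such that, for all large $\lambda$, with probability at least $1-e^{-r(M)\lambda}$, at least $\ell\lambda$ customers abandon by time $T$ and the state at $T$ lies in $\cS_{x/2}$. Here $r(M)=\kappa M$ if $k=\infty$, and $r(M)=\eta/2$ if $k<\infty$.
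\end{lemma}

\begin{proof}
Call an event \emph{negligible} if its probability is at most $e^{-\kappa M\lambda}$ for all large $\lambda$, uniformly in the initial state. Let
\[
t_1:=\eta KM,\qquad t_2:=t_1+KM/50.
\]
Let $\sigma$ be the time of the first dispatch at level $1$ after $t_1$, and let $T=\min\{\sigma+\tau,H\}$.

A server is \emph{late} if it has level $0$ at $t_1$ and has not recharged by $t_2$. For a server $i$ with positive level at $t_2$, let $V_{i,j}$ be the duration of the flight that it starts at level $j$ on its current battery. For a flight in progress at $t_2$ we use the remaining duration, and for flights already completed we use independent exponential variables. Given the past at $t_2$, the $V_{i,j}$ are independent exponentials of mean $1$. Call server $i$ \emph{slow} if
\[
V_{i,1}+\dots+V_{i,j}\ge jM/30\qquad\text{for some }1\le j\le K.
\]

\medskip\noindent\emph{Step 1: typical behavior.} Outside a negligible event the following hold.
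\begin{enumerate}
\item[(i)] $|A(t)-A(s)-\lambda(t-s)|\le\eta\lambda(t-s)+\eta M\lambda$ for $0\le s\le t\le H$.
\item[(ii)] $Q\le\eta M\lambda$ on $[t_1,H]$.
\item[(iii)] All but $\eta\lambda$ of the servers initially at level $0$ have recharged by $t_1$.
\item[(iv)] At most $\eta\lambda$ servers are late, and at most $\eta\lambda$ are slow.
\end{enumerate}
For (i), the exponential martingale gives
\[
\Prob\Bigl(\sup_{t\ge0}\bigl(|A(t)-\lambda t|-\eta\lambda t\bigr)\ge n\Bigr)\le2e^{-\kappa n}.
\]
Apply this from each integer time with $n=\eta M\lambda/2$. Rounding $s$ costs at most $2\lambda\le n$.

For (ii), bound $Q$ on each unit interval by the dominating queue at its left end plus the arrivals in the interval. This sum has mean at most $(xe^{-(t_1-1)/a}+a+1)\lambda\le(a+2)\lambda$, and (P3) applies.

In (iii) and (iv), servers are exceptional conditionally independently, each with probability at most $Ce^{-\kappa M}$. For recharging this follows from (P2). For slowness, $\E e^{V_{i,j}/2}=2$ gives the bound $\sum_{j\ge1}(2e^{-M/60})^j$. By (P3), each failure probability is at most $(Cxe^{-\kappa M})^{\eta\lambda}$, which is negligible because $M\ge(\log x)^2$.

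Assume (i)--(iv) from now on. By (i) and (ii),
\begin{equation}\label{eq:disp}
[s,t]\subset[t_1,H]\ \text{ contains at most }\ 2\lambda(t-s)+2\eta M\lambda\ \text{ dispatches.}
\end{equation}

\medskip\noindent\emph{Step 2: a cohort descends one level at a time.} Since $c\le Ky\lambda\le\eta KM\lambda/2$, at most $c+A(t_1)\le3\eta KM\lambda$ dispatches occur by $t_1$. So at most $12\eta M\lambda$ servers make more than $K/4$ flights by then. By (iii), at least $M\lambda/2$ servers have level at least $3K/4$ at $t_1$. Call them the \emph{cohort}.

Before $\sigma$, all cohort members have positive level and at most $\eta M\lambda$ are in flight. So nobody waits in $[t_1,\sigma)$, and every arrival is dispatched at once. Each server is dispatched at most $K-1$ times in $(t_1,\sigma)$. By (i) and $t_1\le\eta Kx/2$, this forces $\sigma\le(1+3\eta)Kx$. Thus $T=\sigma+\tau$.

Let $m=\lfloor K/2\rfloor$. For $1\le j\le m$, let $\sigma_j$ be the time of the first dispatch after $t_1$ at a level at most $j$. Thus $\sigma_1=\sigma$. Just before $\sigma_j$, every cohort member has level at least $j$. By the fullest-first rule, every available server then has level at most $j$. So all but $\eta M\lambda$ cohort members have level exactly $j$.

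It follows that, for $2\le j\le m$, the interval $[\sigma_j,\sigma_{j-1})$ contains at least $M\lambda/3$ dispatches at level $j$. Call these dispatches \emph{marked}. In the same way, $(t_1,\sigma_m)$ contains at least $(M\lambda/3)(K/4)$ dispatches. By \eqref{eq:disp}, $\sigma_m-t_1\ge KM/24-\eta M$, and so $\sigma_m>t_2$.

\medskip\noindent\emph{Step 3: the cohort absorbs the other servers.} A server that is not late has a positive, nonincreasing level on $[t_2,\sigma)$. We claim that if such a server $i$ has level at least $3$ just before $\sigma$, then it is slow.

Suppose first that $i$ is available just before some marked dispatch, and let $j$ be the level of the last such dispatch. At that moment $i$ has level at most $j$, so $j\ge3$. All marked dispatches at levels $2,\dots,j-1$ come later and find $i$ in flight. There are at least $(j-2)M\lambda/3\ge jM\lambda/9$ of them.

If there is no such dispatch, put $j=K$. Then all marked dispatches find $i$ in flight, and there are at least $(m-1)M\lambda/3\ge jM\lambda/9$ of them.

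In both cases the flights of $i$ in question start at distinct levels, all at most $j$. Applying \eqref{eq:disp} to each of these flights gives
\[
jM\lambda/9\le2\lambda(V_{i,1}+\dots+V_{i,j})+2\eta M\lambda j.
\]
Since $1/18-\eta>1/30$, server $i$ is slow.

By (iv), all but $2\eta\lambda$ servers therefore have level $1$ or $2$ just before $\sigma$. Those at level $2$ are in flight, so there are at most $\eta M\lambda$ of them.

\medskip\noindent\emph{Step 4: the blackout.} During $[\sigma,\sigma+\tau]$, call a server \emph{special} if its level just before $\sigma$ was not $1$ or $2$, or if it has completed a charge since $\sigma$. A server can become special in this interval only if its next charging time is less than $\tau$. For $k=\infty$ this is impossible. For $k<\infty$, by (P3) and \eqref{eq:tau}, it happens to at most $\eta\lambda$ servers except with probability $e^{-\eta\lambda}$.

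So at most $3\eta\lambda$ servers are special. As long as this holds, they land at total rate at most $3\eta\lambda$. Since $\tau\ge M$, outside a negligible event they land at most $4\eta\lambda\tau$ times, and so they are dispatched at most $3\eta\lambda+4\eta\lambda\tau$ times. By Step 3, servers that are not special account for at most $c+\eta M\lambda$ dispatches.

At least $(1-\eta)\lambda\tau-\eta M\lambda$ customers arrive in the interval, and at most $\eta M\lambda$ are waiting at its end. The number who abandon is thus at least
\[
\lambda\bigl[(1-5\eta)\tau-x-3\eta M-3\eta\bigr]\ge\ell\lambda,
\]
because $3M+3\le2x\le2\tau$.

In particular, the interval contains a blackout. At that time at least $c-\eta M\lambda$ servers are charging, and all but $3\eta\lambda$ of them are still charging at $\sigma+\tau$. With (ii), this puts the state at $T$ in $\cS_{x/2}$. Adding the failure probabilities proves the lemma.
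\end{proof}

\subsection{Entering the cycle}

\begin{lemma}\label{lem:entry}
Let $M=(\log x)^2$. There are $H'<\infty$ and $r_0<r(x/2)$, independent of $\lambda$, with the following property. From any state with $Q\le c$, there is a stopping time $T'\le H'$ at which the state lies in $\cS_M$ with probability at least $e^{-r_0\lambda}$, for all large $\lambda$.
\end{lemma}

\begin{proof}
Choose a tolerance $h$, a surge length $w$, a surge factor $v$ and a bound $b$ as follows:
\[
\begin{array}{c|cccc}
 & h & w & v & b\\\hline
k<\infty & K^{-1/4} & M/h & 1+6h & 1+2h\\
k=\infty & 1 & 1 & 3M+7 & M+2
\end{array}
\]
In both cases
\begin{equation}\label{eq:surge}
(v-b-2h)w-b\ge M+1.
\end{equation}
Take $t_0$ with $xe^{-t_0/a}\le h/2$. Let $\sigma$ be the time of the first dispatch at level $1$ after $2t_0$, capped at $2t_0+2Kx$. Let $T'$ be the first time from $t_0$ on at which at least $M\lambda$ servers have level $0$, capped at $\sigma+w$. Put $H'=2t_0+2Kx+w$, and let $E$ be the event that the state at $T'$ lies in $\cS_M$.

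Let $\widetilde\Prob$ be the law under which the arrival rate is $v\lambda$ on $(\sigma,\sigma+w]$ and nothing else is changed. We first show that $\widetilde\Prob(E)\to1$ uniformly in the initial state. The statements below hold outside an event of vanishing $\widetilde\Prob$-probability.

By (P1), $Q\le(av+2)\lambda<c-M\lambda$ on $[t_0,H']$. So if $E$ fails, fewer than $M\lambda$ servers have level $0$ throughout $[t_0,\sigma+w]$. Assume this. Then some server is always available, and every arrival is dispatched at once. Up to $\sigma$, the number in flight evolves as an $M/M/\infty$ queue with mean service time $1$. It is therefore at most $(1+h)\lambda$ on $[2t_0,\sigma]$. The cap on $\sigma$ is not reached, because more than $Kc$ customers arrive in a time $2Kx$. Just before $\sigma$, every available server has level $1$.

Call a server \emph{special} if it is in flight just before $\sigma$ or has completed a charge since. We claim that at most $b\lambda$ servers are special by time $\sigma+w$. If $k=\infty$, then $w<Ky$, so only the fewer than $M\lambda$ servers at level $0$ just before $\sigma$ can complete a charge. If $k<\infty$, charges end at total rate at most $kM\lambda/(Ky)$. Since $K\ge x/y$ and $x$ is large, $kMw/(Ky)\le h/2$. So at most $h\lambda$ charges end during the surge. This proves the claim.

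Special servers are therefore dispatched at most $b\lambda+(b+h)\lambda w$ times during the surge, while at least $(v-h)\lambda w$ customers arrive. By \eqref{eq:surge}, at least $(M+1)\lambda$ distinct servers are dispatched at level $1$. At most $\lambda$ of them have recharged by $\sigma+w$. This contradicts our assumption, so $\widetilde\Prob(E)\to1$.

The relative entropy of $\widetilde\Prob$ with respect to $\Prob$ is $\lambda\rho$, where $\rho=w(v\log v-v+1)$. The entropy inequality
\[
\widetilde\Prob(E)\log\frac1{\Prob(E)}\le\lambda\rho+\log2
\]
gives $\Prob(E)\ge e^{-r_0\lambda}$ for large $\lambda$, with $r_0=2\rho$. If $k<\infty$, then
\[
r_0\le2w(v-1)^2=72MK^{-1/4}\le72(\log x)^2(y/x)^{1/4}<\eta/2.
\]
If $k=\infty$, then $r_0\le2v\log v=O((\log x)^3)$, which is less than $\kappa x/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Divide time into consecutive episodes. Wait until $Q\le c$, and then run a \emph{trial}. A trial consists of Lemma~\ref{lem:entry} followed, if $\cS_{(\log x)^2}$ is reached, by Lemma~\ref{lem:cycle} with $M=(\log x)^2$. It lasts at most $H'+H$. Given the past, it succeeds in reaching $\cS_{x/2}$ with probability at least $e^{-r_0\lambda}/2$. After a successful trial, run \emph{cycles}, which are applications of Lemma~\ref{lem:cycle} with $M=x/2$, until one fails. After any failure, start again.

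Let $n(t)$ and $n'(t)$ be the expected numbers of cycles and trials begun by time $t$. They are finite, since the durations of these episodes are bounded below. Every successful trial begun by $t$, except possibly the last, is followed by a failed cycle begun by $t$. With $r=r(x/2)$, this gives
\[
\tfrac12e^{-r_0\lambda}n'(t)\le e^{-r\lambda}n(t)+1.
\]
The episodes cover $[0,t]$, so
\[
t\le\int_0^t\Prob(Q(u)>c)\,du+(H'+H)\,n'(t)+H\,n(t).
\]
By (P1) and $r_0<r$, we get $\liminf_{\lambda}\liminf_{t}n(t)/t\ge1/H$. Also $\E R(t+H)\ge(1-e^{-r\lambda})\ell\lambda\,n(t)$. Therefore
\begin{equation}\label{eq:main}
\alpha_-(x)\ge\frac\ell H=\frac{(1-7\eta)\tau-x}{(1+3\eta)Kx+\tau}.
\end{equation}

For (a), take $\tau=Ky$ and $\eta=\min\{\delta^2/10,1/100\}$. Then \eqref{eq:tau} holds. Since $Ky-x\ge\delta Ky$, the numerator of \eqref{eq:main} is at least $(1-0.7\delta)(Ky-x)$. The denominator is at most $(1+0.3\delta)K(x+y)$, and (a) follows.

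For (b), take $\eta=1/100$ and $\tau=\kappa_1Kx^{-1/k}$. By (P2), the last two conditions in \eqref{eq:tau} hold for a small constant $\kappa_1$. If $x\le\kappa K^{k/(k+1)}$ with $\kappa$ small, then $x\le\tau/2$, so the first condition holds too. Now \eqref{eq:main} gives $\alpha_-(x)\ge\tau/(8Kx)=\kappa_1x^{-1-1/k}/8$. \qed

\subsection{Proof of Theorem~\ref{thm:qed}}\label{app:qed}

Here constants may depend on $K$, but not on $\beta$. We fix $\beta\ge2$, take $\lambda$ large, and put $s=c-c^*=\beta\sqrt\lambda+O(1)$.

\medskip\noindent\emph{The state process.} A server passes cyclically through $d=K+k$ exponential phases: the flights started at levels $K,\dots,1$, and then $k$ charging phases. Index the flight phases by their levels. Let $j'$ be the successor of phase $j$, let $\mu_j$ be its rate, and let $Z_j$ be its population. Let $W$ be the number of waiting customers and $I_l$ the number of available servers at level $l$. Put $I=\sum_lI_l$ and $I'=I-I_1$.

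The state with no customers and all servers available at level $K$ can be reached from every state. With (P1), this gives a unique stationary distribution, under which $W$ has all moments. Expectations below are stationary. We write $\cL$ for the generator, so that $\E\cL f=0$ for all $f$ of polynomial growth.

We have $\alpha=\theta\,\E W/\lambda$, so we may assume that $\E W\le s$. By Little's law, $c-\E I=(1+y)(\lambda-\theta\,\E W)$. Hence $\E I\le Cs$.

Let $z^*_j=\lambda/(K\mu_j)$, let $e_j$ be the unit vectors of $\mathbb R^d$, and define
\[
X:=Z-z^*+We_1+\sum_{l=2}^KI_l(e_l-e_1).
\]
An arrival changes $X$ by $e_1$, and an abandonment changes it by $-e_1$. A completion of phase $j$ changes it by
\[
\nu_j:=e_{j'}-e_j-\mathbf 1\{j'\text{ is a flight}\}\,e_1.
\]
Define the matrix $J$ by $Ju=\sum_j\mu_ju_j\nu_j$. Since $\sum_j\nu_j=-Ke_1$, the drift of $X$ is
\begin{equation}\label{eq:drift}
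J(Z-z^*)-\theta We_1=JX+O(W+I').
\end{equation}
The coordinates of $X$ sum to $s+W-I$, and $WI=0$. So
\begin{equation}\label{eq:WI}
W=(\mathbf 1\cdot X-s)^+,\qquad I=(s-\mathbf 1\cdot X)^+.
\end{equation}

Let $\operatorname{Re}z\ge0$. For $j'\ne1$, the equation $Ju=zu$ reads $(z+\mu_{j'})u_{j'}=\mu_ju_j$. These equations determine $u$ from $u_1$, and the remaining equation becomes $(1+z)\chi(z)u_1=0$. By (U), $J$ has an eigenvalue with positive real part and none on the imaginary axis.

Write $u=u_-+u_+$ for the splitting into the stable and unstable subspaces of $J$. By Lyapunov's theorem, there is an inner product that makes these subspaces orthogonal and satisfies
\[
\langle u_-,Ju_-\rangle\le-\kappa\|u_-\|^2,\qquad
\langle u_+,Ju_+\rangle\ge\kappa\|u_+\|^2,\qquad
|\mathbf 1\cdot u|\le\|u\|.
\]
Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|u\|\le1/2$ and $0$ for $\|u\|\ge3/4$. We use the product rule
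\[
\cL(fg)=f\cL g+g\cL f+\Gamma(f,g),
\]
where $\Gamma(f,g)$ is the sum over transitions of the rate times $\Delta f\,\Delta g$. The total transition rate is at most $C(\lambda+W)$.

\medskip\noindent\emph{Step 1: few available servers have level above $1$.} Suppose that $\|X\|\le4\lambda^{0.7}$. By \eqref{eq:WI}, the quantities $W$, $I$ and $\|Z-z^*\|$ are $O(\lambda^{0.7})$. So $I'$ increases at rate at most $(1-1/K)\lambda+O(\lambda^{0.7})$. Under fullest-first it decreases at rate $\lambda$ whenever it is positive. Hence
\[
\cL(I'^2)\le-\lambda I'/K+C\lambda.
\]
Apply the product rule to $\psi(X/(4\lambda^{0.7}))\,I'^2$. The generator of the cutoff is $O(1)$, and the $\Gamma$ term is $O(\lambda)$. We obtain
\begin{equation}\label{eq:Iprime}
\E\bigl[I';\,\|X\|\le2\lambda^{0.7}\bigr]\le C(\lambda+\lambda^{1.4})/\lambda\le C\lambda^{0.4}.
\end{equation}

\medskip\noindent\emph{Step 2: large deviations of $X$ require waiting customers.} Let
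\[
F=(\lambda+\|X_-\|^2)^{1/2}-(\lambda+\|X_+\|^2)^{1/2}.
\]
Then $|F|\le\|X\|$. The gradient of $F$ is bounded and its Hessian is $O(\lambda^{-1/2})$. By \eqref{eq:drift},
\begin{equation}\label{eq:F}
\cL F\le-\kappa\|X\|+C(W+I'+\sqrt\lambda).
\end{equation}
Taking expectations and using $I'\le I$ gives $\E\|X\|\le Cs$.

Now let $\varphi=\varphi_0(\log\|X\|/\log\lambda)$, where $\varphi_0$ is a smooth cutoff equal to $1$ on $[-\infty,0.6]$ and $0$ on $[0.7,\infty)$. Both $\cL\varphi$ and $\Gamma(\varphi,F)$ vanish unless $\lambda^{0.6}/2\le\|X\|\le2\lambda^{0.7}$. In that region the drift is $O(\|X\|)$, the gradient of $\varphi$ is $O(1/(\|X\|\log\lambda))$, and its Hessian is $O(\|X\|^{-2})$. Thus
\[
|\cL\varphi|\le C/\log\lambda,\qquad|\Gamma(\varphi,F)|\le C\lambda^{0.4}.
\]
Combine $\E\cL(\varphi F)=0$ with \eqref{eq:Iprime} and \eqref{eq:F}. Since $\E\|X\|/\log\lambda=o(\sqrt\lambda)$, we get
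\begin{equation}\label{eq:XW}
\E\bigl[\|X\|;\,\|X\|\le\lambda^{0.6}\bigr]\le C(\E W+\sqrt\lambda).
\end{equation}

\medskip\noindent\emph{Step 3: $X$ does not stay small.} For a constant $B\ge1$, let
\[
D=B\lambda+\|X_+\|^2,\qquad f=\log(D/s^2).
\]
Suppose that $\|X\|\le s$. Then $W=0$ by \eqref{eq:WI}, and each phase completes at rate at least $\lambda/(2K)$. The jumps $e_1$ and $\nu_j$ span $\mathbb R^d$, so one of them has a nonzero unstable component. Therefore
\[
\cL D\ge\kappa(\lambda+\|X_+\|^2)-CI'\|X_+\|,\qquad
\Gamma(D,D)\le C\lambda(1+\|X_+\|^2).
\]
Each jump of $D$ is $O(D/\sqrt\lambda)$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Hence
\[
\cL f\ge\frac{\cL D}{D}-\frac{\Gamma(D,D)}{D^2}
\ge\Bigl(\kappa-\frac CB\Bigr)\frac{\lambda+\|X_+\|^2}{D}-\frac{CI'}{\sqrt\lambda}.
\]
Fixing $B$ large gives $\cL f\ge\kappa-CI'/\sqrt\lambda$, with a new $\kappa$.

On $\{\|X\|\le s\}$ we also have $|f|\le C\log\beta$, $|\cL\psi(X/s)|\le C$ and $|\Gamma(\psi(X/s),f)|\le C$. The last two quantities vanish when $\|X\|\le s/4$, and $\cL(\psi(X/s)f)$ vanishes when $\|X\|>s$. So $\E\cL(\psi(X/s)f)=0$ and \eqref{eq:Iprime} give
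\[
\kappa\,\Prob(\|X\|\le s/4)\le C\log\beta\;\Prob(\|X\|>s/4)+o(1).
\]
Hence $\Prob(\|X\|>s/4)\ge\kappa/\log\beta$ for large $\lambda$.

Finally, $\Prob(\|X\|>\lambda^{0.6})\le Cs\lambda^{-0.6}\to0$. The left side of \eqref{eq:XW} is thus at least $\kappa s/\log\beta$, and
\[
\E W\ge\Bigl(\frac{\kappa\beta}{\log\beta}-C\Bigr)\sqrt\lambda.
\]
This proves the theorem for large $\beta$. \qed

\subsection{Proof of Proposition~\ref{prop:U}}\label{app:U}

For $z\ne0$,
\[
\chi(z)=1+\Bigl(1+\frac{Kyz}{k}\Bigr)^{-k}\,\frac{1-(1+z)^{1-K}}{z}.
\]
In each case we find a locally uniform limit and apply Hurwitz's theorem.

\medskip\noindent\emph{(a)} Put $z=2\pi i/K+\xi/K^2$. As $K\to\infty$,
\[
Kz(1+Kyz)\to2\pi i-4\pi^2y,\qquad
K\bigl(1-(1+z)^{1-K}\bigr)\to\xi-2\pi i+2\pi^2.
\]
So $Kz(1+Kyz)\chi(z)\to\xi-4\pi^2(y-1/2)$, whose zero is positive when $y>1/2$.

\medskip\noindent\emph{(b)} Put $z=\xi K^{-k/(k+1)}$ with $\operatorname{Re}\xi>0$. As $K\to\infty$, $\chi(z)\to1+(k/y)^k\xi^{-k-1}$. This limit has a zero with argument $\pi/(k+1)<\pi/2$.

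\medskip\noindent\emph{(c)} Put $z=k\xi/(Ky)$. As $y\to\infty$, $\chi(z)\to1+(K-1)(1+\xi)^{-k}$. This limit vanishes at $\xi=(K-1)^{1/k}e^{i\pi/k}-1$, which has positive real part by assumption.

\medskip
For the last statement, note that the zeros of $\chi$ are the roots of the real polynomial
\[
P_y(z)=\Bigl(1+\frac{Kyz}{k}\Bigr)^k(1+z)^{K-1}+\sum_{j=0}^{K-2}(1+z)^j.
\]
An imaginary root is a common root of $P_y(z)$ and $P_y(-z)$. It therefore makes their resultant vanish, and this resultant is a polynomial in $y$. As $y\downarrow0$, $K-1$ roots of $P_y$ tend to the points $\omega-1$ with $\omega^K=1$ and $\omega\ne1$. The other $k$ roots satisfy $yz\to-k/K$. So for small $y$ all roots have negative real part, and the resultant is nonzero. It thus vanishes for only finitely many $y$. \qed

\end{document}
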